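\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\title{The permanent foci created by astrocyte deficiency\\ in noisy networks of neuro-glial masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Astrocytes clear glutamate at a bounded rate, and uncleared glutamate changes the activity that releases it. Garnier, Vidal and Benali built a mass model of this loop and analyzed it with the glial variables frozen. We analyze the closed loop, on any finite network with independent white-noise inputs and optional glutamate spillover. We assume neither a separation of time scales nor a particular bifurcation diagram. First, we give a necessary and sufficient condition for a set of neurotransmitter stores to be a \emph{focus}: with positive probability these stores grow linearly forever while the others stay regulated. The condition does not depend on the initial state, and each focus has a unique stationary activity. Second, if GABA cannot saturate, as at the published parameter values, a single mass or a network connected by spillover has a critical total reuptake capacity. Almost surely, glutamate diverges below it and is regulated above it. Third, for $n\ge3$ saturable stores, the families of foci that occur are exactly the antichains. Each is realized by a suitably tuned network with excitatory projections and local spillover. One lesion can thus have many possible outcomes. It can also have none, with an overload that migrates forever and mean firing rates that fail to converge.

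\medskip\noindent{\bf Keywords:} Neuro-glial interactions, Neural mass networks, Reuptake deficiency, Neuronal hyperexcitability, Degenerate diffusions, Ergodicity

\medskip\noindent{\bf AMS classification:} 37A30, 60H10, 60J60, 92C20.
\end{abstract}

\section{Introduction}

Glutamate and GABA are removed from the extracellular space by neuronal and astrocytic transporters, whose rates are bounded. When the astrocytic transporters fail, the accumulating glutamate excites both the pyramidal cells and the interneurons that inhibit them. Release may then rise or fall, locally and in connected regions. Whether the tissue regains control of its glutamate, and where it fails to, are therefore questions about a closed loop.

Garnier, Vidal and Benali \cite{GVB} modeled this loop by coupling an extension of the Jansen--Rit model \cite{JR} to the neurotransmitter kinetics of \cite{Bl}. Their simulations show reduced activity, transient hyperexcitability or permanent hyperexcitability after the loss of astrocytic glutamate reuptake. They explained these responses by freezing the glial variables and following a saddle-node on invariant circle bifurcation, assumed to persist. They left open the response when this bifurcation structure is lost, and the response of two or more coupled masses. Later work includes whole-brain simulations \cite{Ali} and the linear stability of bumps in an astrocyte--neural field \cite{PCAK}. Without glia, the Jansen--Rit model is known to be geometrically ergodic when noise enters all three populations \cite{ABH}, and a network version is used in \cite{DTT}. We know of no published theorem on the long-term behavior of the noisy closed loop, even for one mass.

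Here we determine the possible permanent outcomes for every network of such masses with white-noise inputs. Freeze a set $\Lambda$ of neurotransmitter stores at infinite concentration. The resulting system has at most one stationary law with the other stores finite. The original network settles on $\Lambda$ with positive probability if and only if this law exists and its mean release exceeds the capacity of every store of $\Lambda$ (Theorem \ref{main}). These sets form an antichain, and for three or more saturable stores there is no other restriction (Theorem \ref{anti}).

Several ideas are borrowed. Freezing coordinates at infinity is classical for random walks in an orthant \cite{FMM} and for queues \cite{BF}. The closest results are those of Hening and Nguyen \cite{HN} on extinction in stochastic population models; a diverging store corresponds to a vanishing species. They assume nondegenerate noise and repulsion conditions on the other boundary measures. Bena\"im's theory \cite{Be} allows degenerate noise and obtains uniqueness under accessibility and H\"ormander-type conditions. Our system has one noise for twelve variables, and our criterion needs none of these hypotheses. The reason is that all variables of a mass are slaved to one potential, which permits a Girsanov coupling in the manner of \cite{EMS,HMS}.

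Section 2 sets up the model, and Section 3 proves the criterion. Section 4 shows that GABA cannot saturate at the published parameter values. Section 5 treats glutamate: critical capacities, two coupled masses, an explicit bound and recurrent networks. Section 6 discusses the results and their limits.

\section{Neuro-glial mass network: bilateral coupling with noise}

We first recall the two compartments of \cite{GVB} and connect $N$ copies of them. We then add states of infinite concentration and study time averages. Parameters may vary from mass to mass, and the index $i$ is usually omitted.

\subsection{Neural compartment}

Let $S(u)=2e_0/(1+e^{-ru})$, and let $F$ and $H$ be the firing rates of the pyramidal cells and of the interneurons. The potentials of mass $i$ satisfy
\begin{align}
(\partial_t+a)^2y_0&=AaF,\qquad (\partial_t+b)^2y_2=BbC_4H,\label{neu}\\
(\partial_t+a)^2y_1&=Aa\Big(C_2S(C_1y_0-v_0)+GF+\sum_jK_{ij}F_j+p+\sigma\dot{\mathcal B}_i\Big).\label{y1}
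\end{align}
The $\mathcal B_i$ are independent Brownian motions and $\sigma>0$. The input $p$ and the weights $K_{ij}$ are real, $G\ge0$, and the other constants are positive. The network is \emph{excitatory} if all $K_{ij}\ge0$.

\subsection{Glial compartment and glial feedback}

Let $J,Q$ be the release fluxes of glutamate and GABA, and $g,\gamma$ their extracellular concentrations:
\begin{align}
(\partial_t+w_1)(\partial_t+w_2)J&=Ww_1F, & g_i'&=J_i-V_i\,U(g_i)+\sum_jD_{ij}(g_j-g_i),\label{glu}\\
(\partial_t+q_1)(\partial_t+q_2)Q&=Zq_1H, & \gamma'&=Q-M(\gamma).\label{gaba}
\end{align}
Here $U(g)=1/(1+e^{r_g(s_g-g)})$, and $V_i>0$ is the sum of the astrocytic and neuronal glutamate capacities. The function $M$ is the sum of an astrocytic and a neuronal Michaelis--Menten term, the first of which may vanish. We put $\alpha=W/w_2$ and $\beta=Z/q_2$. The \emph{spillover} coefficients $D_{ij}=D_{ji}\ge0$ are our addition and may all be zero. Since $U(0)>0$, we allow $g\in\RR$. The intra-astrocytic variables of \cite{GVB} act on nothing and are omitted.

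The feedback uses increasing logistic functions $\theta_P,\theta_I,\theta_G$ of heights $m_P,m_I,m_G\ge0$:
\begin{equation}\label{fb}
F=S(z),\qquad z=y_1-y_2-v_0+\theta_P(g)-\theta_G(\gamma),\qquad H=S\big(C_3y_0-v_0+\theta_I(g)\big).
\end{equation}
For $N=1$ and $K=0$ this is the model of \cite{GVB}, with its Gaussian input read as white noise. Its \emph{reference values} are
\begin{gather*}
A=3.25,\quad B=22,\quad a=100,\quad b=50,\quad e_0=2.5,\quad r=0.56,\quad v_0=6,\quad G=40,\\
(C_1,C_2,C_3,C_4)=(135,108,33.75,33.75),\quad W=Z=53.6,\quad w_1=q_1=90,\quad w_2=q_2=33,\\
r_g=0.9,\quad s_g=6,\quad M(\gamma)=\frac{2\gamma}{8+\gamma}+\frac{5\gamma}{24+\gamma},\quad
\theta_I(g)=\frac1{1+e^{0.15(30-g)}},\quad \theta_G(\gamma)=\frac1{1+e^{0.12(25-\gamma)}},
\end{gather*}
with $\theta_P=m_P\theta_I$. We leave $p,\sigma,V_i,m_P$ free. In \cite{GVB}, $V_i=5$ in health and $V_i=0.5$ without astrocytic reuptake.

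\subsection{Stores and saturated states}

A \emph{territory} is a connected component of the spillover graph. A \emph{store} $s$ is either the glutamate of a territory or the GABA of a mass. It has a content, a release, a reuptake and a capacity:
\[
\begin{array}{l|cccc}
 & x_s & R_s & T_s & \mathcal V_s\\ \hline
\text{territory} & \sum g_i & \sum J_i & \sum V_iU(g_i) & \sum V_i\\
\text{GABA} & \gamma & Q & M(\gamma) & M(\infty)
\end{array}
\]
Thus $x_s'=R_s-T_s$ and $T_s<\mathcal V_s$.

Each of $y_0,y_2,J,Q$ is the output of two successive first-order filters. Their inputs satisfy $0\le F\le2e_0$ and
\[
0\le H\le H_{\max}=S(2e_0C_3A/a-v_0+m_I).
\]
We always start the filters in the corresponding invariant boxes, and take $\gamma\ge0$. In a territory, the deviation of $g$ from its mean solves a dissipative linear equation with bounded forcing. We start it in a fixed invariant ball, which may be arbitrarily large.

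Let $\eta$ collect these filter variables and all concentrations. By \eqref{neu}, \eqref{glu} and \eqref{gaba}, the path $\eta$ is determined by $\eta(0)$ and the path $z$. Replacing $y_1$ by $z$ turns \eqref{y1} into
\begin{equation}\label{zeq}
(\partial_t+a)^2z_i=\Psi_i(z,\eta)+Aa\sigma\dot{\mathcal B}_i .
\end{equation}
Here $\Psi_i$ is the noise-free right side of \eqref{y1} minus $(\partial_t+a)^2[y_2+v_0-\theta_P(g)+\theta_G(\gamma)]$, the derivatives being computed from the equations. The first two time derivatives of $y_2,g,\gamma$ are bounded Lipschitz functions of $\eta$. Hence $\Psi$ is bounded and Lipschitz. Moreover, the logistic functions and their derivatives converge exponentially at infinity, so that
\begin{equation}\label{fade}
\Psi\text{ and }H\text{ differ by }O(e^{-c|x_s|})\text{ from their limits as }x_s\to\pm\infty .
\end{equation}

We add a point $x_s=+\infty$ to each store and a point $x_s=-\infty$ to each territory. A store at such a point stays there, and all functions take their limiting values. Now $\eta$ ranges over a compact metric space. Let $E$ be the space of states $X=(z,z',\eta)$. Contents move at bounded speed, so \eqref{fade} and Gronwall's lemma show that solutions depend continuously on $X(0)\in E$. The process is therefore Feller.

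For a set $\Lambda$ of stores, let $E_\Lambda$ be the set of states where the stores of $\Lambda$ are at $+\infty$ and all others are finite. The original model lives on $E_\emptyset$.

\subsection{Time averages}

Let $\Pi_t=t^{-1}\int_0^t\delta_{X(u)}\,du$. For a Feller process, almost surely every weak limit point of $(\Pi_t)$ is invariant; see for instance \cite{Be}.

\begin{proposition}\label{avg}
Let $X(0)\in E_\Lambda$. Almost surely $(\Pi_t)_{t\ge1}$ is tight, and every limit point $\Pi$ is carried by $\bigcup_{\Lambda'\supseteq\Lambda}E_{\Lambda'}$ and satisfies $\Pi(R_s-T_s)\ge0$ for $s\notin\Lambda$. If $\mu$ is an invariant probability on $E_\Lambda$, then for $s\notin\Lambda$ and bounded continuous $\psi$,
\begin{equation}\label{flux}
\mu\big(\psi(x_s)(R_s-T_s)\big)=0 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{zeq},
\begin{equation}\label{ou}
|(z,z')(t)|\le C\big(1+|(z,z')(0)|\big)+|\Xi(t)|,
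\end{equation}
where $\Xi$ is an ergodic Ornstein--Uhlenbeck process started at $0$. This gives tightness. For a finite territory, $x_s'\ge-Ce^{cx_s}$, so $x_s(t)\ge-C\ln(2+t)$. Thus, for every finite store, $\Pi(R_s-T_s)=\lim x_s(t_n)/t_n\ge0$ along the sequence defining $\Pi$.

Let $\psi$ be a cutoff equal to $1$ below $-L-1$ and to $0$ above $-L$. The logarithmic bound gives $t^{-1}\int_0^t\psi(x_s)x_s'\to0$. Hence $\Pi(\psi R_s)=\Pi(\psi T_s)\le Ce^{-cL}$, and $R_s$ has zero integral on $\{x_s=-\infty\}$. The restriction of $\Pi$ to this set is invariant. Under an invariant probability, the mean of $J$ is $\alpha$ times the mean of $F$, which is positive. So the restriction is zero.

Finally, $t^{-1}\int_0^t\psi(x_s)x_s'$ is bounded and is $t^{-1}$ times the increment of a function of $x_s$. Under $\mu$ it tends to $0$ in probability. Taking expectations gives \eqref{flux}.
\end{proof}

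\section{Long-term response: regimes and foci}

A solution starting in $E_\emptyset$ \emph{settles on} $\Lambda$ if $\liminf x_s(t)/t>0$ for every $s\in\Lambda$ and
\begin{equation}\label{B}
\liminf_{t\to\infty}\Pi_t\big(|x_s|\le L\text{ for all }s\notin\Lambda\big)>0\quad\text{for some }L.
\end{equation}
Settling on $\emptyset$ means that all stores remain regulated.

The key step compares finite and saturated initial states. Fix $\Lambda_0\subseteq\Lambda$ and put $O=\bigcup_{\Lambda_0\subseteq\Lambda'\subseteq\Lambda}E_{\Lambda'}$. Let $\mathcal G$ be the event that \eqref{B} holds and
\begin{equation}\label{A}
\liminf_{t\to\infty}\Pi_t(R_s)>\mathcal V_s\quad\text{for all }s\in\Lambda\setminus\Lambda_0 .
\end{equation}
If $\Lambda_0=\emptyset$ and $X(0)\in E_\emptyset$, then $\mathcal G$ is the event of settling on $\Lambda$. Indeed, $T_s\le\mathcal V_s$, and $T_s\to\mathcal V_s$ as $x_s\to\infty$.

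\begin{proposition}\label{couple}
Let $\mathcal C$ be an event determined by $z|_{[1,\infty)}$, or one of the events $\{\Pi_t\to\mu\}$, $\{\Pi_t\not\to\mu\}$ for a probability $\mu$. If $\PP_X(\mathcal G\cap\mathcal C)>0$ for one $X\in O$, then this probability has a positive lower bound on every compact subset of $O$.
\end{proposition}

\begin{proof}
Let $\tilde X$ range over a compact subset of $O$. Choose a smooth $h$, zero on $[1,\infty)$ and uniformly bounded in $C^2$, such that $(h,h')(0)$ is the difference of the $(z,z')$ components of $\tilde X$ and $X$. For a path $z$ issued from $X$, let $\eta$ be driven by $z$ from $X$. Let $\tilde\eta$ be driven by $\tilde z=z+h$ from $\tilde X$.

\emph{Step 1: synchronization.} Suppose that $(z,\eta)$ belongs to $\mathcal G$. The constants below depend on this path but not on $\tilde X$. Since $F=\tilde F$ after time $1$, the filters $y_0$ and $J$ of the two solutions differ by $O(e^{-ct})$.

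For a territory in $\Lambda$, both contents are at least $ct-C$: either they are infinite, or \eqref{A} applies. For a territory outside $\Lambda$, the spillover matrix is negative semidefinite and $U$ is increasing. In Euclidean norm,
\[
|g-\tilde g|'\le-\kappa(t)|g-\tilde g|+Ce^{-ct},
\]
where $\kappa(t)\ge0$ is the smallest difference quotient of $V_iU$ between $g_i$ and $\tilde g_i$. In particular $g-\tilde g$ is bounded. Therefore $\kappa(t)\ge\kappa_0>0$ whenever $|x_s(t)|\le L$. If $3\lambda$ is the lower limit in \eqref{B}, then $\int_{\lambda t}^t\kappa\ge\kappa_0\lambda t$ for large $t$. Integrating over $[\lambda t,t]$ shows that $g-\tilde g$ decays exponentially.

By \eqref{fade}, $H-\tilde H$ then decays exponentially, and so do the differences of the filters $y_2$ and $Q$. The same two arguments now apply to the GABA stores, with $M$ in place of $V_iU$. We conclude that
\begin{equation}\label{sync}
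|\Psi(z,\eta)-\Psi(\tilde z,\tilde\eta)|\le Ce^{-ct}.
\end{equation}
Also, $(\tilde z,\tilde\eta)$ belongs to $\mathcal G$, and the distance in $E$ between the two solutions tends to $0$. So one belongs to $\mathcal C$ if and only if the other does.

\emph{Step 2: change of measure.} Let $P$ be the law of $z$ under $\PP_X$, and $\tilde P$ the law of $\tilde z-h$ under $\PP_{\tilde X}$. They solve equations of the form \eqref{zeq} with the same initial data. The difference of the drifts, normalized by the noise, is the bounded nonanticipating functional
\[
\Delta_i=\big(\Psi_i(z+h,\tilde\eta)-(\partial_t+a)^2h_i-\Psi_i(z,\eta)\big)/(Aa\sigma).
\]
Let $\tau_n=\inf\{t:\int_0^t|\Delta|^2\ge n\}$. By Girsanov's theorem, $P$ has a density with respect to $\tilde P$ on the $\sigma$-field stopped at $\tau_n$, with second moment at most $e^n$. By Cauchy--Schwarz, every event $\mathcal D\subseteq\{\tau_n=\infty\}$ satisfies $\tilde P(\mathcal D)\ge e^{-n}P(\mathcal D)^2$.

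By \eqref{sync}, there are an $n$ and an event $\mathcal D\subseteq\mathcal G\cap\mathcal C$ with $P(\mathcal D)>0$ on which $\tau_n=\infty$ for all the $\tilde X$ considered. Step 1 gives $\PP_{\tilde X}(\mathcal G\cap\mathcal C)\ge e^{-n}P(\mathcal D)^2$.
\end{proof}

We call an invariant probability on $E_\Lambda$ a \emph{regime}. It will be shown to be unique, and we denote it by $\mu_\Lambda$. Its \emph{drifts} are
\[
d_s(\Lambda)=\mu_\Lambda(R_s)-\mathcal V_s\quad(s\in\Lambda),\qquad d_s(\Lambda)=0\quad(s\notin\Lambda).
\]
We call $\Lambda$ a \emph{focus}, in the sense of an epileptic focus, if $\mu_\Lambda$ exists and $d_s(\Lambda)>0$ for every $s\in\Lambda$. The empty set is a focus exactly when the original model has a stationary law.

\begin{theorem}\label{main}
The following hold for every network \eqref{neu}--\eqref{fb}.
\begin{enumerate}
\item[(i)] Each $E_\Lambda$ carries at most one regime.
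\item[(ii)] From any state of $E_\emptyset$, the solution settles on $\Lambda$ with positive probability if and only if $\Lambda$ is a focus. On this event, almost surely $\Pi_t\to\mu_\Lambda$ and $x_s(t)/t\to d_s(\Lambda)$ for all $s$. The conditional law of $(F(t))_{t\ge1}$ has the same null sets as its law in the stationary regime $\mu_\Lambda$.
\item[(iii)] If $\Lambda_0\subsetneq\Lambda$, $\mu_\Lambda$ exists and $d_s(\Lambda)>0$ on $\Lambda\setminus\Lambda_0$, then $E_{\Lambda_0}$ carries no regime. In particular the foci form an antichain: none contains another.
\item[(iv)] From any state of $E_{\Lambda_0}$, almost surely every limit point of $(\Pi_t)$ is a mixture
\begin{equation}\label{mix}
\sum_{\Lambda\supseteq\Lambda_0}c_\Lambda\mu_\Lambda\qquad\text{with}\qquad\sum_\Lambda c_\Lambda d_s(\Lambda)\ge0\quad\text{for all }s\notin\Lambda_0 .
\end{equation}
If $\Lambda_0=\emptyset$, then almost surely either the solution settles on a focus, or these mixtures give no weight to any focus.
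\end{enumerate}
\end{theorem}

\begin{proof}
Call $X$ \emph{typical} for an ergodic measure $\mu$ if $\PP_X(\Pi_t\to\mu)=1$. By Birkhoff's theorem, $\mu$-almost every point is typical.

(i) Take $\Lambda_0=\Lambda$. Let $X,\tilde X\in E_\Lambda$ be typical for two ergodic regimes $\mu,\tilde\mu$. Then $\PP_X(\mathcal G,\Pi_t\to\mu)=1$. Proposition \ref{couple} gives $\PP_{\tilde X}(\Pi_t\to\mu)>0$, so $\mu=\tilde\mu$. The ergodic decomposition concludes.

(ii) Take $\Lambda_0=\emptyset$. If $\Lambda$ is a focus and $X^*\in E_\Lambda$ is typical, then $\PP_{X^*}(\mathcal G)=1$. By Proposition \ref{couple}, for every $X\in E_\emptyset$ and every event $\mathcal C$ allowed there,
\[
\PP_X(\mathcal G\cap\mathcal C)>0\iff\PP_{X^*}(\mathcal C)>0 .
\]
This gives the positive probability and the convergence of $\Pi_t$, hence that of $x_s/t$. Integrating over $X^*$ gives the statement on null sets.

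Conversely, suppose $\PP_X(\mathcal G)>0$. On $\mathcal G$, limit points of $(\Pi_t)$ charge $E_\Lambda$ by \eqref{B}. Their normalized restriction is a regime. For a typical $X^*\in E_\Lambda$, Proposition \ref{couple} gives $\PP_{X^*}(\mathcal G)>0$. Then \eqref{A} forces $d_s(\Lambda)>0$ on $\Lambda$.

(iii) For this pair $\Lambda_0,\Lambda$, a typical point of $\mu_\Lambda$ has $\PP(\mathcal G,\Pi_t\to\mu_\Lambda)=1$. So $\Pi_t\to\mu_\Lambda$ with positive probability from every point of $E_{\Lambda_0}$. No such point can be typical for a regime on $E_{\Lambda_0}$.

(iv) Formula \eqref{mix} follows from (i) and Proposition \ref{avg}. Let $\Lambda$ be a focus and $\Lambda_0=\emptyset$. The event $\mathcal G$ is shift invariant, so $\PP_{X(t)}(\mathcal G)$ agrees for almost every $t$ with a martingale converging to $\mathbf 1_{\mathcal G}$. This probability is bounded below on compact subsets of the open set $O$. Outside $\mathcal G$, the solution therefore spends finite time in each of them, and no limit point charges $E_\Lambda$.
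\end{proof}

\begin{remark}\label{rates}
The focus can be read from the neural activity. After settling, the long-run mean of $\sum_{i\in s}\alpha F_i$ exceeds $\mathcal V_s$ for the territories of the focus. For the others it is below $\mathcal V_s$, by \eqref{flux}. By (ii), every almost sure property of the stationary firing rates also passes to the original model. This includes the long-run frequency of spikes, counted as upcrossings of a fixed interval by $F_i$.
\end{remark}

\section{GABA glial deficiency}

Call a store \emph{safe} if $\sup_ER_s<\mathcal V_s$, and \emph{saturable} otherwise. A finite safe store eventually stays below a fixed level, and its drift is negative in every regime where it is saturated. It belongs to no focus. If it is initially finite, it belongs to no set charged in \eqref{mix}.

\begin{proposition}\label{safe}
At the reference values, every GABA store is safe, for all inputs and couplings. This remains true if astrocytic GABA reuptake is reduced or removed.
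\end{proposition}

\begin{proof}
We have $H_{\max}=S(0.484375)<2.84$, so $Q\le\beta H_{\max}<4.62$. The neuronal GABA capacity alone is $5$.
\end{proof}

A GABA deficiency can thus change the glutamate drifts, but at these values it cannot make GABA diverge.

\begin{corollary}
If all stores are safe, the model has a unique stationary law, and $\Pi_t$ converges to it almost surely from every state of $E_\emptyset$.
\end{corollary}

\begin{proof}
The only possible mixture in \eqref{mix} is $\mu_\emptyset$.
\end{proof}

With $m_P=m_I=m_G=0$ and large capacities, this gives unique ergodicity of the Jansen--Rit networks \eqref{neu}--\eqref{y1}, in which noise enters through the pyramidal input only.

\section{Glutamate glial deficiency}

We begin with architectures for which the outcome is deterministic. We then treat two coupled masses and the reference values, and finally general recurrent networks.

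\subsection{Critical capacities}

\begin{proposition}\label{thr}
Assume that the GABA stores are safe. Assume also that the territories are numbered so that none projects to an earlier one. There are recursively defined numbers $\mathcal V_k^c>0$, with $\mathcal V_k^c$ independent of glutamate reuptake and spillover strengths in territories $k,k+1,\dots$, that have the following property. If $\mathcal V_k\ne\mathcal V_k^c$ for all $k$, every solution starting in $E_\emptyset$ almost surely settles on $\{k:\mathcal V_k<\mathcal V_k^c\}$.
\end{proposition}

\begin{proof}
The first $k$ territories form an autonomous network. Suppose that the first $k-1$ almost surely settle on $\Lambda$, and put $\Lambda^+=\Lambda\cup\{k\}$. If territory $k$ starts at $+\infty$, all limit points are carried by $E_{\Lambda^+}$. So $\mu_{\Lambda^+}$ exists. Define
\[
\mathcal V_k^c=\mu_{\Lambda^+}(R_k).
\]
The equations on $E_{\Lambda^+}$ contain neither the glutamate reuptake nor the spillover of territory $k$.

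From a finite state, limit points are carried by $E_\Lambda\cup E_{\Lambda^+}$. If $\mathcal V_k<\mathcal V_k^c$, Theorem \ref{main}(iii) excludes $E_\Lambda$. If $\mathcal V_k>\mathcal V_k^c$, the inequality in \eqref{mix} excludes $E_{\Lambda^+}$. In both cases $\Pi_t$ converges to the regime of the announced set, and the solution settles on it.
\end{proof}

In particular, a single mass with safe GABA has one critical capacity. So does a network connected by spillover, whatever its synaptic graph. Only the total capacity matters, and neither the location of the lesion nor the strength of the spillover enters the threshold.

Below this threshold the long-run activity does not depend on the severity of the lesion. Indeed, by Theorem \ref{main}(ii), two subcritical lesions give equivalent laws for $(F(t))_{t\ge1}$. Even an infinitely long record of firing rates cannot distinguish them with certainty.

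\subsection{Two coupled masses}

The next statement covers two reciprocally coupled masses with safe GABA and no spillover, the system proposed at the end of \cite{GVB}. It also covers one mass whose GABA is saturable.

\begin{proposition}\label{two}
Assume that all stores other than $1$ and $2$ are safe, and that $d_s(\Lambda)\ne0$ for $s\in\Lambda\subseteq\{1,2\}$ whenever $\mu_\Lambda$ exists. Then every solution starting in $E_\emptyset$ almost surely settles. Moreover:
\begin{itemize}
\item $\{1,2\}$ is a focus if and only if $d_1(\{1,2\})>0$ and $d_2(\{1,2\})>0$;
\item $\{1\}$ is a focus if and only if $d_2(\{1,2\})<0$ and $d_1(\{1\})>0$, and symmetrically for $\{2\}$;
\item $\emptyset$ is a focus if and only if none of these three sets is.
\end{itemize}
\end{proposition}

\begin{proof}
Starting in $E_{\{1,2\}}$ shows that $\mu_{\{1,2\}}$ exists. If $d_2(\{1,2\})<0$, then \eqref{mix} with $\Lambda_0=\{1\}$ shows that $\mu_{\{1\}}$ exists. If this drift is positive, Theorem \ref{main}(iii) shows that it does not. This proves the first two items.

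Consider a mixture \eqref{mix}, with $\Lambda_0=\emptyset$, that charges no focus. It does not charge $\emptyset$, and each singleton it charges has negative drift. If it charges $\{1,2\}$, some $d_s(\{1,2\})$ is negative, and the inequality for that $s$ fails. If it charges only singletons, an inequality fails again. No such mixture exists, so the solution settles by Theorem \ref{main}(iv). There is thus at least one focus, and the antichain property gives the last item.
\end{proof}

\subsection{An explicit bound at the reference values}

Write $k_a(t)=a^2te^{-at}\mathbf 1_{t\ge0}$, and define $k_b$ similarly; both have integral $1$. Along a two-sided stationary solution, the potentials are convolutions of their past inputs with these kernels. The noise contributes to $y_1$ a centered Gaussian process $\xi$ of standard deviation $A\sigma/(2\sqrt a)$.

\begin{proposition}\label{num}
Consider an excitatory network at the reference values, in which every mass has $\sigma\le1$ and $0.0325\,p+m_P\ge5.3$. If all $V_i\le0.52$, then every solution starting in $E_\emptyset$ almost surely settles on the set of all territories.
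\end{proposition}

\begin{proof}
By Proposition \ref{safe}, there is a regime in which exactly the territories are saturated. We show that $\alpha\EE F>0.52$ for each mass in this regime. It is then the regime of a focus, and Theorem \ref{main}(iii) and (iv) conclude.

Put $Y=k_a*F\in(0,5)$ and $\hat Y=\min(Y,0.8)$. Let $\phi_1(Y)=S(4.3875Y-6)$ and $\phi_2(Y)=S(1.096875Y-5)=H$. Dropping the nonnegative network input gives $z\ge\underline z$, where
\[
\underline z=-0.7-\xi^--\theta_G(\gamma)+1.3\hat Y+3.51\,k_a*\phi_1(\hat Y)-14.85\,k_b*\phi_2(Y).
\]
Since $\phi_1(0.8)<1$ and $14.85\,\phi_2(0)>4.25$, we have $\underline z<0$.

The function $\ell(F)=r^{-1}\ln(F/5)+F/2$ is increasing and concave. It satisfies $u\le\ell(S(u))$ for $u\le0$, because $-\ln(1-q)\le2q\ln2$ on $[0,\frac12]$. Jensen's inequality and stationarity give
\[
\EE\underline z\le\EE\ell(F)\le\EE\ell(Y).
\]
Next, $\EE\xi^-\le0.065$ and $\theta_G\le0.05+0.24M$. The last inequality holds at $0$, and on $[25,\infty)$ where its right side exceeds $1$. On $[0,25]$ it follows because $\theta_G$ is convex and $M$ is concave. By \eqref{flux}, $\EE M=\beta\EE H$, and $0.24\beta<0.4$. Therefore $\EE\Gamma(Y)\ge-0.815$, where
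\[
\Gamma(Y)=\ell(Y)-1.3\hat Y-3.51\,\phi_1(\hat Y)+15.25\,\phi_2(Y).
\]

We claim that $\Gamma(Y)\le9Y-3.7$. On $[0,0.8]$, $\phi_1$ is convex, and its tangent at $0.2$ gives $3.51\phi_1\ge0.5+2.19Y$. For $Y\ge0.8$, we have $1.3\hat Y+3.51\phi_1(\hat Y)\ge4.52$. The values of $15.25\phi_2$ at $0,\,0.4,\,0.8,\,5$ are at most $4.372,\,5.501,\,6.895,\,43.27$. This function is convex up to $Y=4.558\ldots$, and has slope above $11$ from there to $5$. We obtain the following upper bounds.
\[
\begin{array}{c|c|c|c}
Y & 15.25\,\phi_2 & \Gamma-9Y-r^{-1}\ln(Y/5) & \Gamma-9Y\\ \hline
(0,0.4] & 4.372+2.83Y & 3.872-9.16Y & -3.707\\
{[0.4,0.8]} & 4.372+3.16Y & 3.872-8.83Y & -4.16\\
{[0.8,5]} & 8.66Y & 0.16Y-4.52 & -3.72
\end{array}
\]
The maxima giving the last column occur at $1/(9.16r)$, $0.4$ and $5$. This proves the claim. Hence $\EE F=\EE Y\ge2.885/9$, and $\alpha\EE F>0.52$.
\end{proof}

The input condition holds for $m_P=3.2$, $p\ge65$, and for $m_P=2.43$, $p\ge88.4$. For comparison, the resting branch of the neural mass without feedback ends at $p\approx90$. These two gains illustrate permanent and transient hyperexcitability in \cite{GVB}. Under the stated conditions, both lead to a linear growth of glutamate once astrocytic reuptake is removed. A recovery of the spike frequency in the second case is therefore not a recovery of glutamate regulation.

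\subsection{Recurrent networks}

In \cite{GVB}, glutamate is excitatory or inhibitory on balance according to the ratio $m_P/m_I$. We use this reversal to prescribe glutamate dynamics with excitatory projections alone. The two signs supply the inputs of a threshold circuit in the style of \cite{MP}.

\begin{proposition}\label{prog}
Let $\delta>0$, and let $f:[-\infty,\infty]^n\to\RR^n$ be continuous, with $f_s(x)>0$ whenever $x_s\le0$. For all small $\eps>0$ there is an excitatory network at the reference values, with $m_P\in\{1,2.5\}$, whose saturable stores are territories $1,\dots,n$, such that
\[
\err=\sum_{s=1}^n\big|\eps^{-1}(R_s-T_s)-f_s(x_1,\dots,x_n)\big|
\]
satisfies $\mu(\err)\le\delta$ for every invariant probability $\mu$ on $E$ with finite GABA stores.
\end{proposition}

\begin{proof}
The graph will not depend on $\eps$, and all masses have $\sigma=\eps$. Consider two-sided stationary solutions with finite GABA. By Proposition \ref{safe}, they satisfy $\gamma\le\gamma_{\max}$, where $\gamma_{\max}$ is fixed with $M(\gamma_{\max})>\beta H_{\max}$. We write $o(1)$ for a term that tends to $0$ in probability at each fixed time as $\eps\to0$, uniformly over these solutions. All such terms below have uniformly bounded second moments. They thus tend to $0$ in $L^1$ and remain $o(1)$ after filtering.

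\emph{Quiet masses.} A quiet mass of order $\nu\in\{1,2\}$ has input $p$ given by $\frac Aa\,p=v_0+\frac\nu r\ln\eps+u_0$. Its constant $u_0$ and its incoming weights do not depend on $\eps$. Put $u=u_0+\frac Aa\,k_a*\sum_jK_{ij}F_j$. Since $z-\frac\nu r\ln\eps-\xi$ is bounded, $F/\eps^\nu$ has bounded moments of all orders.

Choose $\kappa>0$ with $f_s(x)+\kappa U(x_s/3)>0$ for all $s,x$. Territory $s$ consists of three quiet masses, each of capacity $\kappa\eps/3$, joined by $D_{ij}=1$. One is an \emph{emitter} of order $1$, with $m_P=2.5$. The others are \emph{sensors} of order $2$ without incoming projections, with $m_P=2.5$ and $m_P=1$.

Release and reuptake in this territory are $O(\eps)$ in $L^1$. If it is finite, each of its concentrations therefore equals $x_s(0)/3+o(1)$. In all cases $\theta_I(g)=\rho_s+o(1)$, where $\rho_s=\theta_I(x_s(0)/3)\in[0,1]$. Also $y_0=o(1)$, so $H=S(\rho_s-6)+o(1)$. As $M'$ is bounded below on $[0,\gamma_{\max}]$, we get $\gamma=M^{-1}(\beta S(\rho_s-6))+o(1)$. Hence
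\begin{gather}
F/\eps^\nu=2e_0\exp\big(r(\omega(\rho_s)+u)\big)+o(1),\label{quiet}\\
\omega(\rho)=3.51\,S(-6)+m_P\rho-14.85\,S(\rho-6)-\theta_G\big(M^{-1}(\beta S(\rho-6))\big).\notag
\end{gather}
On $[0,1]$ we have $0.09\le S'(\rho-6)\le0.152$. The argument of $\theta_G$ lies in $[0,2]$, where $M'\ge0.33$, and $\theta_G'\le0.03$. It follows that $m_P-2.3\le\omega'\le m_P-1.3$. The limiting rescaled rate of one sensor is thus strictly increasing in $\rho_s$, and that of the other is strictly decreasing.

\emph{Gates.} A gate is a mass forming its own territory, with $V_i=10>2e_0\alpha$, so it is safe. It has $p=-\vartheta/\eps$ and $K_{ij}=c_j/\eps$, where $c_j=\eps^{-2}$ for an incoming sensor and $c_j=1$ for an incoming gate. Then
\[
z=\frac{A}{a\eps}\Big(k_a*\sum_jc_jF_j-\vartheta\Big)+\xi+O(1).
\]
Say that a gate \emph{separates} a pair $(Z_0,Z_1)$ of subsets of $[0,1]^n$ if $F=o(1)$ on $\{\rho\in Z_0\}$ and $F=2e_0+o(1)$ on $\{\rho\in Z_1\}$.

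For $0\le\rho'<\rho''\le1$, a gate fed by one sensor separates $\{\rho_s\le\rho'\}$ and $\{\rho_s\ge\rho''\}$, in either order according to the sensor. Suppose that $m$ gates separate pairs $(Z_0^j,Z_1^j)$. A gate fed by them separates $(\bigcup Z_0^j,\bigcap Z_1^j)$ if $\vartheta=(2m-1)e_0$, and $(\bigcap Z_0^j,\bigcup Z_1^j)$ if $\vartheta=e_0$. Three layers of gates therefore separate any two disjoint compact sets: cover $Z_1$ by finitely many boxes whose slight enlargements miss $Z_0$.

\emph{Closing the loop.} The map $x\mapsto\rho$ is a homeomorphism onto $[0,1]^n$. For emitter $s$, define a continuous function $u^*(\rho)$ by
\[
2e_0\alpha\exp\big(r(\omega(\rho_s)+u^*)\big)=f_s(x)+\kappa U(x_s/3).
\]
Set $u_0=\min u^*$ and fix $\tau>0$. For $1\le j\le\lceil(\max u^*-u_0)/\tau\rceil$, build a gate separating $\{u^*\le u_0+(j-1)\tau\}$ and $\{u^*\ge u_0+j\tau\}$. Project it to the emitter with weight $a\tau/(2e_0A)$. At any $\rho$, at most one of these gates is undetermined, so $|u-u^*|\le\tau+o(1)$. By \eqref{quiet},
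\[
R_s/\eps=f_s(x)+\kappa U(x_s/3)+O(\tau)+o(1),\qquad T_s/\eps=\kappa U(x_s/3)+o(1).
\]
Choose $\tau$ small, and then $\eps$.
\end{proof}

\begin{theorem}\label{anti}
Let $n\ge3$. A family $\mathcal A$ of subsets of $\{1,\dots,n\}$ is the family of foci of a network with saturable stores $1,\dots,n$ if and only if it is an antichain. The network can be taken excitatory and at the reference values, with spillover and suitable $p,\sigma,V_i,m_P$. It can be chosen so that, from every state of $E_\emptyset$, almost surely:
\begin{enumerate}
\item[(i)] if $\mathcal A$ has at least one member, the solution settles on a member of $\mathcal A$;
\item[(ii)] if $\mathcal A$ has no member, each of $x_1,x_2,x_3$ is unbounded above and returns below $2$ at arbitrarily late times, and the time-averaged firing rates do not all converge.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{main}(iii). For sufficiency we apply Proposition \ref{prog}, using the ramps $\chi_k(x)=\min(1,(x-k)^+)$. Only sets $\Lambda\subseteq\{1,\dots,n\}$ need be considered. For their regimes, $d_s(\Lambda)/\eps$ is within $\delta$ of $\mu_\Lambda(f_s)$ when $s\in\Lambda$. For $j\notin\Lambda$, identity \eqref{flux} with $\psi=\chi_1$ gives
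\begin{equation}\label{low}
f_j=-1\text{ on }E_\Lambda\cap\{x_j\ge1\}\quad\Longrightarrow\quad\mu_\Lambda(x_j\ge2)\le\delta .
\end{equation}

(i) Take $\delta=1/(4n)$ and
\[
f_s(x)=1-2\chi_0(x_s)+2\max_{\Lambda'\in\mathcal A,\ \Lambda'\ni s}\ \prod_{j\in\Lambda'}\chi_2(x_j)\prod_{j\notin\Lambda'}\big(1-\chi_2(x_j)\big),
\]
where an empty maximum is $0$. On $E_\Lambda$, the product indexed by $\Lambda'$ vanishes unless $\Lambda\subseteq\Lambda'$. So if $\Lambda$ lies in no member of $\mathcal A$, any regime on $E_\Lambda$ has $d_s(\Lambda)<0$ for all $s\in\Lambda$.

Let $\Lambda\in\mathcal A$. Its strict supersets lie in no member, so \eqref{mix} with $\Lambda_0=\Lambda$ gives them no weight. Hence $\mu_\Lambda$ exists. The antichain property lets us apply \eqref{low} to every $j\notin\Lambda$. For $s\in\Lambda$ we obtain $d_s(\Lambda)/\eps\ge1-2n\delta-\delta>0$. So $\Lambda$ is a focus, and its strict subsets carry no regime.

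Every remaining regime has a nonempty saturated set with negative drifts. The foci are therefore exactly the members of $\mathcal A$, and no mixture of other regimes satisfies \eqref{mix}. Theorem \ref{main}(iv) concludes.

(ii) It suffices to treat $n=3$ and then add isolated saturable masses, since settling of the larger network would imply settling of the smaller one. Take $\delta=1/40$. With indices modulo $3$ and $\underline x=\min_sx_s$, let
\[
f_s(x)=1-2\chi_0(x_s)+4\big(1-\chi_3(x_{s+1})\big)+4\chi_6(x_s)\big(\chi_2(\underline x)-\chi_5(\underline x)\big).
\]

\emph{Step 1: no nonempty focus.} On $E_{\{1,2,3\}}$ all $f_s=-1$, so all drifts are negative. By \eqref{mix}, each pair $\{s,s+1\}$ has a regime. In this regime, \eqref{low} gives $x_{s+2}<2$ with probability at least $1-\delta$. On that event $f_s=-1$ and $f_{s+1}=3$, while $f_s\le3$ and $f_{s+1}\ge-1$ throughout $E_{\{s,s+1\}}$. Thus
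\begin{equation}\label{cyc}
d_s(\{s,s+1\})<0<d_{s+1}(\{s,s+1\}).
\end{equation}
No pair is a focus, and by Theorem \ref{main}(iii) no singleton has a regime.

\emph{Step 2: an escape function.} Let $\Phi=x_1+x_2+x_3-4(\underline x-4)^+$. Suppose $\Phi\ge21$, so that some $x_s\ge7$. All $f_s$ are at least $-1$. If $\underline x\le3$, the term containing $\chi_3$ makes one of them at least $3$. If $3\le\underline x\le4$, the last term does so. If $\underline x>4$, every minimal coordinate has $f_s=-1$. In all cases,
\begin{equation}\label{esc}
\Phi'\ge\eps(1-5\,\err)\quad\text{for almost every $t$ at which }\Phi\ge21 .
\end{equation}

Let $\mathcal K_L$ be the compact set where $|(z,z')|\le L$ and all $\gamma_i\le\gamma_{\max}$. We claim that, for some constant $C_L$,
\begin{equation}\label{unif}
\PP_X\Big(\int_0^t\err\le4\delta t+C_L\ \text{ for all }t\Big)\ge\frac12\qquad(X\in\mathcal K_L).
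\end{equation}
Choose $L'$ so large that the right side of \eqref{ou}, with initial norm $L$, exceeds $L'$ with stationary probability less than $\delta/\sup\err$. There is a $t_0$ such that $\EE_X\int_0^{t_0}\err\le2\delta t_0$ on $\mathcal K_{L'}$. Otherwise a sequence of mean occupation measures, tight by \eqref{ou}, would have an invariant limit contradicting Proposition \ref{prog}.

Cut time into blocks of length $t_0$. By \eqref{ou} and the ergodic theorem for $\Xi(jt_0)$, the blocks starting outside $\mathcal K_{L'}$ contribute at most $\delta t$, plus a finite random constant that does not depend on $X$. The other blocks have conditional mean at most $2\delta t_0$. By Azuma's inequality and a union bound, their centered sums stay below $\delta t+C$ forever, with probability tending to $1$ as $C\to\infty$, uniformly in $X$. This proves \eqref{unif}.

Let $\mathcal U_L=\mathcal K_L\cap E_\emptyset\cap\{\Phi>21+5\eps C_L\}$. By \eqref{esc} and \eqref{unif}, from any state of $\mathcal U_L$ we have $\liminf\Phi/t\ge\eps/2$ with probability at least $1/2$.

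\emph{Step 3: the empty set is not a focus.} On bounded time intervals, the law of $z$ is equivalent to that of \eqref{zeq} with $\Psi=0$. It therefore charges every $C^1$-neighborhood of a smooth path with the right initial data. Take a path that, for a long time, holds emitter $1$ at $z=0$ and keeps $R_2<\mathcal V_2/2$, and then returns to $z=z'=0$ in unit time. For small $\eps$, $x_1$ grows linearly along this path, $x_2$ stays bounded above, and $x_2,x_3\ge-C\ln(2+t)$. So $\mathcal U_1$ is reached with positive probability from every state of $E_\emptyset$. Then $\Phi\to\infty$ with positive probability, which rules out a stationary law on $E_\emptyset$.

\emph{Step 4: migration.} Every limit point of $(\Pi_t)$ is now a mixture of the three pairs and the triple. Suppose that it gives no weight to $\{s-1,s\}$. By \eqref{cyc}, the inequality for $s$ in \eqref{mix} removes $\{s,s+1\}$ and the triple. The inequality for $s+1$ then removes the last pair, which is impossible. So all three pairs are charged. Each store is therefore unbounded above and returns below $2$ at arbitrarily late times.

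For large $L$, the solution also spends infinite time in $\mathcal U_L$, since $\Phi$ is large when two stores are large and the third is bounded. The martingale argument of Theorem \ref{main}(iv) then gives $\liminf\Phi/t>0$ almost surely.

Suppose that all time-averaged firing rates converged. Each $\Pi_t(R_s)$ would have a limit, at most $\mathcal V_s$ because $x_s$ returns below $2$. Fix a level $l>x_s(0)$, and integrate $x_s'$ from the last time before $t$ at which $x_s\le l$. This gives $\limsup x_s/t\le\sup_{x_s\ge l}(\mathcal V_s-T_s)$, which tends to $0$ as $l\to\infty$. Since $\Phi\le x_1+x_2+x_3$, this contradicts the linear growth of $\Phi$.
\end{proof}

The cycle in (ii) is related to cyclic competition between species \cite{ML}, to its stochastic versions \cite{HNS,BRY}, and to the unstable queueing network of \cite{RS}. Here it is produced by excitatory projections and the two-sided action of glutamate.

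\section{Conclusion and Discussion}

Theorem \ref{main} gives an exact criterion for the permanent outcomes of a reuptake deficiency in the closed loop with white-noise inputs. It applies to any finite network and any bifurcation structure, the two settings left open in \cite{GVB}. The deciding quantity is the mean release when the feedback is saturated. For one mass with safe GABA, the critical capacity can be estimated from one long simulation of the saturated model. It depends on the heights $m_P$ and $m_I$, but not on the slopes and midpoints of the glutamate feedback, for which \cite{GVB} reports a lack of quantitative data.

The architecture of the network matters. With safe GABA and away from critical capacities, the outcome is deterministic when spillover connects all masses or when the territories are coupled without loops. With loops, the same lesion of $n$ territories can have $\binom n{\lfloor n/2\rfloor}$ possible foci, chosen by the noise. It can also produce an overload that never settles, a response outside the three described for one mass.

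These results have limits. A focus is defined by release exceeding capacity, and we do not compare its spike frequency with the frequency before the lesion. We do not determine the outcome at exactly critical capacities. Under the hypotheses of Proposition \ref{num}, we only locate the critical capacity of one mass between $0.52$ and $2e_0\alpha<8.13$, so we do not prove that the healthy value $5$ lies above it. The networks of Theorem \ref{anti} use strong weights and weak noise, and are not meant to be anatomical. Finally, the model has no passive clearance of glutamate. Such a term would keep concentrations bounded, and the lifetime of a focus under weak passive clearance remains to be determined.

\end{document}
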